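# Can Two Bayes Estimators Have the Same MSE? Identifiability of the Weighting Function from the Mean Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different weighting functions can give generalized Bayes estimators with the same excess mean squared error (MSE), a fact that has been used to design estimators without hyper-parameters. This paper asks whether two such estimators can also have the same exact MSE. For Gaussian linear regression with any model order and any regressors, we show that a weighting function of subexponential growth is determined, up to a factor, by the MSE function of one experiment and its derivative with respect to the noise variance. The MSE matrix determines it without the derivative. We then drop the growth condition and classify all exceptions in two settings. For orthogonal regressors, the only persistent ties are mirror pairs of exponential tilts. For a scalar parameter and one experiment, a tie exists exactly when the MSE is that of a linear shrinkage estimator plus a positive constant. Finally, we show that the known family matching the empirical Bayes ridge estimator separates at order $N^{-3}$.

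## I. Introduction

A generalized Bayes estimator is specified by a weighting function and judged by its MSE, viewed as a function of the true parameter. This function is seldom explicit. Ju, Wahlberg and Hjalmarsson [2] therefore introduced the excess MSE (XMSE), the coefficient of $N^{-2}$ in the MSE difference from the maximum likelihood (ML) estimator, where $N$ is the sample size. In [1] they ran the computation backwards. Prescribing the XMSE of the empirical Bayes (EB) ridge estimator in dimension $n$, they found a whole family of solutions,

$$\pi(\theta)=\|\theta\|^{2-n}\left(C_1\|\theta\|+C_2\|\theta\|^{-1}\right)^2. \tag{1}$$

XMSE matching was extended to general EB families in [3]. The underlying link between second-order risk and Schrödinger equations goes back to Levit [4].

The family (1) shows that the XMSE does not determine the weighting function. The objective of this paper is to find out whether the exact MSE does.

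If one of two estimators is admissible, the answer is classical: distinct estimators with equal MSE are both dominated by their average. Many generalized Bayes estimators are inadmissible, however [5], and then exact ties with other estimators are plentiful. The closest earlier work is by DasGupta and Strawderman [6]. They solve Riccati equations to characterize the estimators that duplicate a given risk, assuming spherical symmetry when $n>1$. Their duplicates are not required to be Bayes estimators. We show that this requirement removes almost all duplicates, without any symmetry assumption. Our tool is the complex zero set of the marginal density. Complex zeros have also been used to study the prior-averaged error of a scalar channel [7], which is a different object.

Our main contributions are:

1. We prove that the MSE function and its first derivative at one experiment determine a subexponential weighting function. In particular, for a periodic input, two different ones tie only on a set of sample sizes with $\sum 1/N<\infty$.
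2. We classify the ties without a growth condition, for orthogonal regressors and for a scalar parameter.
3. We compute the term of order $N^{-3}$ that separates the members of (1).

Section II gives preliminaries and states the problems. Section III contains the identifiability results, and Section IV the classifications. Section V returns to (1), and Section VI concludes. Proofs are in Appendix A, and two technical lemmas are in Appendix B.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $A\succ0$ means that $A$ is symmetric positive definite. The gradient, Hessian and Laplacian are $\nabla$, $\nabla^2$ and $\Delta=\sum_j\partial_j^2$. For holomorphic functions these are complex derivatives, and $\zeta^\top\zeta$ involves no conjugation. We write $\pi_1\propto\pi_2$ if two measures agree up to a positive factor.

## II. Preliminaries and Problem Statement

Consider the model

$$Y=\Phi\theta+E,\qquad E\sim\mathcal N(0,\sigma^2I_N),$$

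where $\sigma^2$ is known and $\Phi\in\mathbb R^{N\times n}$ is deterministic with rank $n$. For a finite impulse response (FIR) model, $[\Phi]_{j,k}=u(j-k)$, with $u(j)=0$ for $j\le0$. Let $\theta_0$ be the true parameter and set

$$G=\Phi^\top\Phi/\sigma^2,\qquad z=\Phi^\top Y/\sigma^2\sim\mathcal N(G\theta_0,G).$$

The experiment enters only through $G$, and $\hat\theta^{\rm ML}=G^{-1}z$.

### A. Generalized Bayes estimators and their MSE

A *weighting measure* $\pi$ is a nonzero, nonnegative Borel measure on $\mathbb R^n$. It need not be finite or have a density. The following assumption is in force throughout.

**Assumption 1.** For some $\kappa<1$, $\int\exp(-\kappa\,\theta^\top G\theta/2)\,\pi(d\theta)<\infty$.

We call $\pi$ *subexponential* if $\int e^{-\epsilon\|\theta\|}\pi(d\theta)<\infty$ for all $\epsilon>0$. This covers all proper priors and all weighting functions of polynomial growth, and it implies Assumption 1 for every $G$.

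The generalized Bayes estimator is $\hat\theta^\pi=\hat\theta^{\rm ML}+\nabla\log m(z)$, where

$$m(z)=\int\exp\left[-\tfrac12(z-G\theta)^\top G^{-1}(z-G\theta)\right]\pi(d\theta).$$

Its MSE is $R_\pi(\theta_0;G)=\mathbb E\|\hat\theta^\pi-\theta_0\|^2$, and its MSE matrix is $\mathbb E[(\hat\theta^\pi-\theta_0)(\hat\theta^\pi-\theta_0)^\top]$.

We say that $\pi_1$ and $\pi_2$ *tie at $G$* if $R_{\pi_1}(\theta_0;G)=R_{\pi_2}(\theta_0;G)$ for all $\theta_0$. They *tie to first order in the direction $\Sigma\succ0$* if, in addition, the derivatives $\partial_sR_{\pi_i}(\theta_0;G+s\Sigma)$ agree at $s=0$ for all $\theta_0$. Taking $\Sigma=G$ amounts to varying the noise variance.

The next lemma collects standard facts, including Stein's unbiased risk estimate [8].

**Lemma 1.**

(i) The function $m$ is positive on $\mathbb R^n$, determines $\pi$, and extends to an entire function of order at most two, with

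$$|m(x+\mathrm iy)|\le m(x)\exp(y^\top G^{-1}y/2). \tag{2}$$

If $\pi$ is subexponential, then $m(x)=O(e^{\epsilon\|x\|})$ on $\mathbb R^n$ for every $\epsilon>0$.

(ii) The MSE matrix is $G^{-1}+4\,\mathbb E[\nabla^2\sqrt m/\sqrt m]$. Hence $R_\pi=\operatorname{Tr}G^{-1}+\mathbb E[U(z)]$, where

$$U=2\Delta\log m+\|\nabla\log m\|^2=\frac{2m\Delta m-\nabla m^\top\nabla m}{m^2}=O(1+\|z\|^2). \tag{3}$$

(iii) Two measures tie at $G$ if and only if $U_1=U_2$. They tie to first order if and only if also $\partial_sU_1=\partial_sU_2$ at $s=0$.

### B. Problem statement

Proportional measures give the same estimator. We consider two problems.

1. How much information about the MSE forces $\pi_1\propto\pi_2$?
2. When it is not forced, what are the exact analogues of the family (1)?

## III. Identifiability of the Weighting Function

The key step needs no growth condition.

**Lemma 2.** If $\pi_1$ and $\pi_2$ tie to first order at $G$ in some direction $\Sigma\succ0$, then $m_2=m_1e^{2g}$ for a real polynomial $g$ of degree at most two. Moreover, $M=\sqrt{m_1m_2}$ satisfies

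$$\nabla g^\top\nabla M+(\Delta g)M=0. \tag{4}$$

The reason is that the poles of $U$ reveal the complex zeros of $m$, except for the double zeros. A double zero splits when $G$ changes, and the derivative of the MSE detects the splitting.

**Theorem 1.** Let $\pi_1$ and $\pi_2$ be subexponential, and let $G\succ0$ and $\Sigma\succ0$ be arbitrary. If they tie to first order at $G$ in the direction $\Sigma$, then $\pi_1\propto\pi_2$.

**Remark 1.** The growth condition is sharp. For any $a\ne0$, the weighting functions $e^{\pm a^\top\theta}$ give the estimators $\hat\theta^{\rm ML}\pm G^{-1}a$, which tie at every $G$.

Theorem 1 implies that ties are rare among experiments.

**Corollary 1.** Let $\pi_1$ and $\pi_2$ be subexponential and not proportional.

(a) For $G_0,\Sigma\succ0$, the set of $s\ge0$ for which they tie at $G_0+s\Sigma$ has no finite accumulation point, and $\sum(1+s)^{-1}<\infty$ over this set.

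(b) For an FIR model with $u(j)$ periodic for $j\ge1$ and $\lim\Phi^\top\Phi/N\succ0$, the sample sizes at which they tie satisfy $\sum1/N<\infty$.

(c) For an FIR model and any fixed $N$, the inputs with $\operatorname{rank}\Phi=n$ for which they tie form a Lebesgue null set.

If the whole MSE matrix is known, no derivative is needed.

**Theorem 2.** Let $\pi_1$ and $\pi_2$ be subexponential. If their MSE matrices agree for all $\theta_0$ at a single $G$, then $\pi_1\propto\pi_2$. In particular, for $n=1$ a tie at a single $G$ implies $\pi_1\propto\pi_2$.

## IV. Bayes Estimators with the Same MSE

We now require only Assumption 1. For orthogonal regressors, the example in Remark 1 is essentially the only persistent tie.

**Theorem 3.** Let $G=I_n/t$ with $t>0$. Two non-proportional weighting measures tie to first order in the direction $I_n$ if and only if

$$\pi_1\propto e^{-a^\top\theta}\rho,\qquad \pi_2\propto e^{a^\top\theta}\rho, \tag{5}$$

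where $a\ne0$ and the measure $\rho$ is invariant under all translations along $a$. In that case they tie for every $t$ at which Assumption 1 holds.

At a single experiment there are more ties. For $n=1$ we can list all of them. Rescaling $\theta$ allows us to take $G=1$.

**Theorem 4.** Let $n=1$ and $G=1$. A weighting measure $\pi$ ties with some non-proportional weighting measure if and only if

$$R_\pi(\theta_0;1)=\beta^2(\theta_0-\mu)^2+(1-\beta)^2+\gamma \tag{6}$$

for some $\beta\in[0,1]$, $\mu\in\mathbb R$ and $\gamma>0$. Every function (6) occurs. The measures having this MSE are exactly those with

$$m=(C_1w_++C_2w_-)^2,\qquad C_1,C_2\ge0,\quad C_1+C_2>0, \tag{7}$$

and every such $m$ comes from a weighting measure. Here $w_\pm(z)=e^{\pm\sqrt\gamma z/2}$ if $\beta=0$. If $\beta>0$, then

$$w_\pm(z)=e^{-\beta(z-\mu)^2/4}\int_0^\infty r^{\gamma/(4\beta)-1}\,e^{-r^2/2\pm\sqrt\beta(z-\mu)r}\,dr .$$

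**Remark 2.** The first two terms of (6) are the MSE of the linear estimator $(1-\beta)z+\beta\mu$. The family (7) has the same squared-sum form as (1), but its tie is exact. It also shows that the derivative cannot be omitted in Theorem 3. The functions $w_\pm$ are classical solutions of constant-coefficient and Weber equations. The point of the theorem is that no other MSE function is shared by two Bayes estimators.

## V. The XMSE-Matching Family

Let $\Phi^\top\Phi=NI_n$, $t=\sigma^2/N$ and $x=\hat\theta^{\rm ML}$. With the ridge hyper-parameter allowed to vanish, the EB estimator of [1] is

$$\hat\theta^{\rm EB}=\max\{1-nt/\|x\|^2,\,0\}\,x.$$

The function (1) is not integrable at the origin when $C_2\neq0$, so we fix $\delta>0$ and modify it there. For $C_1,C_2\ge0$, not both zero, put $c=C_2/C_1\in[0,\infty]$. Let $\pi_c$ have density (1) on $\{\|\theta\|>\delta\}$ and be any finite measure on the remaining ball.

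By Corollary 1, these measures cannot tie for all large $N$. They separate at the first order beyond the XMSE.

**Theorem 5.** No generalized Bayes estimator has the same MSE function as $\hat\theta^{\rm EB}$ at any $N$. For $q=\|\theta_0\|^2>\delta^2$,

$$\lim_{N\to\infty}N^3\left[\operatorname{MSE}(\hat\theta^{\pi_c})-\operatorname{MSE}(\hat\theta^{\rm EB})\right]=\frac{16\sigma^6cq}{q+c}\left[\frac n{q^3}-\frac4{(q+c)^3}\right], \tag{8}$$

where the right side is read as $16\sigma^6n/q^2$ for $c=\infty$.

Different values of $c$ give different functions (8). Only $C_2=0$, that is, $\|\theta\|^{4-n}$, still matches the EB estimator at this order. For $n\ge4$ every other member is strictly worse at this order. This does not contradict the experiment in [1] with $n=5$ and $N=15$, which favored $C_1=0$, since that sample is small and its regressors are not orthogonal.

**Remark 3.** The closed-form estimators of [1] behave differently. Here they equal $x+t\nabla\log\pi(x)$, with $\pi$ as in (1). For $n\ge3$, Stein's identity gives all of them the exact MSE $nt+t^2n(4-n)\,\mathbb E\|x\|^{-2}$, for every $c\in[0,\infty]$ and every $N$. This is an instance of the duplication in [6]. The rigidity proved above is therefore specific to Bayes estimators.

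## VI. Conclusion

The freedom found by matching the XMSE disappears when the exact MSE is matched. A subexponential weighting measure is determined by its MSE function and one derivative, or by its MSE matrix, at any single experiment. Without the growth condition, we listed the first-order ties for orthogonal regressors and all ties for a scalar parameter. One case remains open: for $n\ge2$, we do not know whether the derivative can be omitted in Theorem 1.

## Appendix A

### A.1 Proof of Lemma 1

Write

$$m(z)=e^{-z^\top G^{-1}z/2}L(z),\qquad L(z)=\int e^{z^\top\theta-\theta^\top G\theta/2}\,\pi(d\theta).$$

By Assumption 1, $L$ is entire and $|\log L(z)|\le C(1+\|z\|^2)$ on $\mathbb R^n$, locally uniformly in $G$. The upper bound follows by completing the square, and the lower bound by restricting to a bounded set of positive mass.

Taking the modulus of the integrand gives (2), and hence the order of $m$. For real $z$, the integrand of $m$ is at most $C_\epsilon e^{\epsilon\|G^{-1}z\|}e^{-\epsilon\|\theta\|}$, which gives the subexponential bound. Uniqueness of Laplace transforms completes (i).

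Since $\log L$ is convex, $\|\nabla\log L\|\le C(1+\|z\|)$. The posterior moment generating function $L(z+v)/L(z)$ is therefore bounded by a constant for $\|v\|\le(1+\|z\|)^{-1}$. So posterior moments of order $k$ are $O((1+\|z\|)^k)$. We have

$$U=2\operatorname{Tr}\operatorname{Var}(\theta\mid z)-2\operatorname{Tr}G^{-1}+\|\mathbb E(\theta\mid z)-G^{-1}z\|^2,$$

and $\partial_s\mathbb E(f\mid z)=-\frac12\operatorname{Cov}(f,\theta^\top\Sigma\theta\mid z)$ for polynomials $f(\theta)$. Thus $U=O(1+\|z\|^2)$, and $\partial_sU$ has polynomial growth, locally uniformly in $s$.

These bounds justify Gaussian integration by parts, which gives (ii), and differentiation under the expectation. Completeness of the Gaussian family and continuity show that a tie is equivalent to $U_1=U_2$. Given a tie, the derivative of $R_{\pi_2}-R_{\pi_1}$ at $s=0$ is $\mathbb E[\partial_s(U_2-U_1)]$. A second use of completeness gives (iii). ∎

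### A.2 Proof of Lemma 2

Form $m_i$ with $G+s\Sigma$ in place of $G$, and put

$$T_i=2m_i\Delta m_i-\nabla m_i^\top\nabla m_i,\qquad F=m_1^2T_2-m_2^2T_1=m_1^2m_2^2(U_2-U_1). \tag{A.1}$$

All quantities below are evaluated at $s=0$. By Lemma 1, the entire functions $F$ and $\partial_sF$ vanish on $\mathbb R^n$, and hence on $\mathbb C^n$.

*Step 1: $m_2/m_1$ has no zeros or poles.* Suppose otherwise. Let $Z$ be the union of the irreducible components of $\{m_1m_2=0\}$ along which $m_1$ and $m_2$ vanish to different orders. Then $Z$ is a nonempty hypersurface without real points.

By Lemma B.1, $Z$ has a regular point whose normal $\zeta$ is so close to a real unit vector that

$$\zeta^\top\zeta\ne0,\qquad\zeta^\top\Sigma\zeta\ne0. \tag{A.2}$$

These conditions are open, and the singular points of $\{m_1m_2=0\}$ are nowhere dense in $Z$. We may thus choose such a point $p$ that is also regular for $\{m_1m_2=0\}$. Near $p$,

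$$m_i=f^{k_i}h_i,\qquad f(p)=0,\quad\nabla f(p)=\zeta,\quad h_i(p)\ne0,\quad k_1\ne k_2.$$

By (3), $f^2U_i\to k_i(k_i-2)\zeta^\top\zeta$ as $z\to p$. Since $U_1=U_2$ as meromorphic functions, $k_1(k_1-2)=k_2(k_2-2)$. Hence $\{k_1,k_2\}=\{0,2\}$, and by symmetry we take $k_2=2$.

At $p$ we now have $m_1\ne0$, $m_2=0$, $\nabla m_2=0$ and $\nabla^2m_2=2h_2\zeta\zeta^\top$. The function $L_2$ satisfies $\partial_sL_2=-\frac12\operatorname{Tr}(\Sigma\nabla^2L_2)$. Since $L_2$ and $\nabla L_2$ vanish at $p$,

$$\partial_sm_2(p)=-\tfrac12\operatorname{Tr}\left(\Sigma\nabla^2m_2(p)\right)=-h_2(p)\,\zeta^\top\Sigma\zeta .$$

Differentiating (A.1), only one term survives at $p$:

$$\partial_sF(p)=2m_1^2\,(\partial_sm_2)\,\Delta m_2=-4m_1^2h_2^2\,(\zeta^\top\Sigma\zeta)(\zeta^\top\zeta).$$

This is nonzero by (A.2), a contradiction.

*Step 2: the quotient.* By Step 1, $m_2=m_1e^{2g}$ with $g$ entire and real on $\mathbb R^n$. On each complex line through the origin, $m_1$ and $m_2$ have order at most two and the same zeros. By Hadamard's factorization theorem, $g$ is a polynomial of degree at most two on each such line. All homogeneous Taylor terms of $g$ of higher degree therefore vanish.

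Finally, inserting $m_2=Me^{g}$ and $m_1=Me^{-g}$ in (3) gives

$$U_2-U_1=4\operatorname{div}(M\nabla g)/M, \tag{A.3}$$

which proves (4). ∎

### A.3 Proof of Theorem 1

Let $g$ be as in Lemma 2, with Hessian $\Gamma$. Since $\Gamma$ is symmetric, we can write $\nabla g(z)=\Gamma(z-z_0)+b$ with $z_0\in\mathbb R^n$ and $\Gamma b=0$.

Suppose $b\ne0$. On the line $z_0+\tau b$ we have $\nabla g=b$, so (4) gives $d\log M/d\tau=-\operatorname{Tr}\Gamma$. Thus $\log m_2$ and $\log m_1$ are affine in $\tau$, with slopes $-\operatorname{Tr}\Gamma\pm\|b\|^2$. At least one slope is nonzero, which contradicts the subexponential bound in Lemma 1. Hence $b=0$.

Evaluating (4) at $z_0$ now gives $\operatorname{Tr}\Gamma=0$. Suppose $\Gamma v=\lambda v$ with $\lambda\ne0$ and $\|v\|=1$. By (4), $M$ is constant on the line $z_0+\tau v$, while $g=g(z_0)+\lambda\tau^2/2$ there. So one of $m_1,m_2$ grows like $e^{|\lambda|\tau^2/2}$, again a contradiction.

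Hence $g$ is constant, and $\pi_1\propto\pi_2$ by Lemma 1. ∎

### A.4 Proof of Corollary 1

(a) Choose $\epsilon>0$ with $G_0-\epsilon\Sigma\succ0$, and fix a real $z$. On the half-plane $\operatorname{Re}s>-\epsilon$, the matrix $(G_0+s\Sigma)^{-1}$ is bounded and holomorphic in $s$. So are the $L_i$ and their $z$-derivatives. The same therefore holds for $F(z,s)$ in (A.1).

By Theorem 1, there is a real $z$ for which $F(z,\cdot)$ is not identically zero. Every tie is a zero of this function. Its zeros are isolated and satisfy the Blaschke condition for a half-plane. For zeros $s\ge0$, that condition reads $\sum(1+s)^{-1}<\infty$.

(b) Let $P$ be the period and $G_N$ the matrix at sample size $N$. For large $N$, $G_{N+kP}=G_N+k\Sigma$ with $\Sigma=P\lim G_N/N\succ0$. Apply (a) to each residue class modulo $P$.

(c) The set in question is measurable, since $F$ is continuous in $G$. Multiplying the input by $\lambda$ multiplies $G$ by $\lambda^2$. By (a), the set meets each ray from the origin in a countable set. Integration in polar coordinates shows that it is null. ∎

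### A.5 Proof of Theorem 2

By Lemma 1 and completeness, $\nabla^2\sqrt{m_1}/\sqrt{m_1}=\nabla^2\sqrt{m_2}/\sqrt{m_2}$. The restrictions $w_i(\tau)=\sqrt{m_i(\tau v)}$ to a real line through the origin therefore solve a common equation $w''=Vw$.

Suppose they are linearly independent. By Lemma B.2, $V$ is a polynomial. It is not zero, since positive affine functions on $\mathbb R$ are constant. Its leading coefficient is positive, since otherwise all solutions would oscillate at $+\infty$.

Thus $V$ is bounded below by a positive constant on some $[\tau_0,\infty)$, and the solution with $w(\tau_0)=w'(\tau_0)=1$ grows at least exponentially. This solution is a linear combination of $w_1$ and $w_2$, contrary to Lemma 1.

So $m_2/m_1$ is constant on every line through the origin, and $\pi_1\propto\pi_2$. ∎

### A.6 Proof of Theorem 3

We use the variable $x=tz$. Up to a factor depending only on $t$, $m_i$ becomes $\tilde m_i=\varphi_t*\pi_i$, where $\varphi_t$ is the density of $\mathcal N(0,tI_n)$. Then $\partial_t\tilde m_i=\frac12\Delta\tilde m_i$.

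For all $t$ near the given value, define $g=\frac12\log(\tilde m_2/\tilde m_1)$ and $M=\sqrt{\tilde m_1\tilde m_2}$. By (A.3), a first-order tie means that $\operatorname{div}(M\nabla g)$ and its $t$-derivative vanish at the given $t$.

*Sufficiency.* For (5), completing the square and using the invariance of $\rho$ give

$$\varphi_t*(e^{\pm a^\top\theta}\rho)=e^{\pm a^\top x+t\|a\|^2/2}\,(\varphi_t*\rho). \tag{A.4}$$

So $\nabla g=a$ and $a^\top\nabla M=0$ for every $t$, and the measures tie for every $t$.

*Necessity.* The heat equation gives

$$\partial_tg=\tfrac12\Delta g+\nabla g^\top\nabla\log M,\qquad\partial_tM=\tfrac12\left(\Delta M+\|\nabla g\|^2M\right).$$

At the given $t$, Lemma 2 yields $v:=\nabla g=\Gamma x+a$ with $\Gamma$ symmetric. Define the operators

$$D=v^\top\nabla+\operatorname{Tr}\Gamma,\qquad H=\Delta+\|v\|^2 .$$

The tie says that $DM=0$. It follows that $\partial_tg=-\frac12\operatorname{Tr}\Gamma$, so $\nabla\partial_tg=0$. The vanishing of $\partial_t\operatorname{div}(M\nabla g)$ then says that $DHM=0$. Consequently,

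$$[D,[D,H]]M=D^2HM-2DHDM+HD^2M=0 .$$

For any power $A$ of $\Gamma$, direct differentiation gives

$$[D,\operatorname{Tr}(A\nabla^2)]=-2\operatorname{Tr}(A\Gamma\nabla^2),\qquad[D,v^\top Av]=2v^\top A\Gamma v.$$

Applying these identities twice, we obtain

$$\operatorname{Tr}(\Gamma^2\nabla^2M)+\|\Gamma v\|^2M=0. \tag{A.5}$$

Suppose $\Gamma\ne0$. On the range of $\Gamma$, the positive function $K(y)=M(\Gamma y)$ satisfies $\Delta K+QK=0$ by (A.5), where $Q(y)=\|\Gamma^3y+\Gamma a\|^2$ tends to infinity with $\|y\|$. Choose a unit ball $B$ in this range on which $Q$ exceeds the first Dirichlet eigenvalue $\lambda_1$ of $B$. Let $\psi>0$ be the corresponding eigenfunction. Green's identity, with outer normal $\nu$, gives

$$0<\int_B(Q-\lambda_1)K\psi=\int_{\partial B}K\,\partial_\nu\psi\le0,$$

a contradiction.

Hence $\Gamma=0$, so that $\nabla g=a$ and $a^\top\nabla M=0$. Here $a\ne0$, because the measures are not proportional. Put $\rho=e^{-a^\top\theta}\pi_2$. Completing the square gives

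$$(\varphi_t*\rho)(x)\propto e^{-a^\top x}\,\tilde m_2(x-ta)\propto M(x).$$

Gaussian convolution is injective, so $\rho$ is invariant along $a$. By (A.4), $\varphi_t*(e^{-a^\top\theta}\rho)\propto e^{-a^\top x}M\propto\tilde m_1$. This proves (5). ∎

### A.7 Proof of Theorem 4

*Necessity.* If two non-proportional measures tie, then $w_i=\sqrt{m_i}$ are independent positive solutions of $4w''=Uw$. By Lemma B.2, the $w_i$ are entire and $U$ is a polynomial. By (3), its degree is at most two. Positive solutions do not oscillate, so $U$ is either constant or quadratic with positive leading coefficient. We can therefore write

$$U(z)=\beta^2(z-\mu)^2-2\beta+\gamma,\qquad\beta\ge0,\quad\gamma\in\mathbb R. \tag{A.6}$$

By Lemma 1 and completeness, (A.6) is equivalent to the formula (6). It remains to bound $\gamma$ and $\beta$.

Let $w_0=e^{-\beta(z-\mu)^2/4}$. The quotient $h=w_i/w_0$ satisfies $4(w_0^2h')'=\gamma w_0^2h$. If $\gamma\le0$, then $h$ is a positive concave function of $\int_0^zw_0^{-2}$, a variable that ranges over all of $\mathbb R$. So $h$ is constant for both $i$, contrary to independence. Hence $\gamma>0$.

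The functions $y\mapsto w_i(\mu+\mathrm iy)$ span the complex solutions of

$$4v''=(\beta^2y^2+2\beta-\gamma)v .$$

By (2), both are $O(e^{y^2/4})$. If $\beta>1$, comparison with $e^{\beta'y^2/4}$ for $1<\beta'<\beta$ gives a solution that grows faster than this. Hence $\beta\le1$.

*Sufficiency and the form (7).* Let $\beta\in[0,1]$ and $\gamma>0$. The functions $w_\pm$ solve $4w''=Uw$ with $U$ as in (A.6). For $\beta>0$, this follows by integrating the $r$-derivative of $r^{\gamma/(4\beta)}e^{-r^2/2\pm\sqrt\beta(z-\mu)r}$ over $(0,\infty)$.

The quotient $w_+/w_-$ tends to $\infty$ at $+\infty$ and to $0$ at $-\infty$. The positive solutions are therefore exactly the combinations in (7). So every measure with MSE (6) has $m$ of the form (7).

Conversely, for $m$ as in (7),

$$e^{z^2/2}m(z)=e^{[z^2-\beta(z-\mu)^2]/2}\,\phi(z)^2,\qquad\phi=(C_1w_++C_2w_-)/w_0 .$$

By its definition, $\phi$ is the two-sided Laplace transform of a nonnegative measure. The first factor is the transform of a Gaussian measure if $\beta<1$, and of a point mass if $\beta=1$. The product is thus the transform of a nonnegative measure $\omega$.

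The logarithm of this product is at most $C(1+z^2)$. Chernoff's bound then gives $\int e^{\epsilon\theta^2}\omega(d\theta)<\infty$ for some $\epsilon>0$. Hence $\pi=e^{\theta^2/2}\omega$ satisfies Assumption 1 and generates $m$. Different ratios $C_2/C_1$ give non-proportional measures, all with MSE (6). ∎

### A.8 Proof of Theorem 5

In the variable $x$, Lemma 1 reads $R_\pi=nt+t^2\,\mathbb E[\tilde U]$, where $\tilde U$ is (3) applied to $\tilde m=\varphi_t*\pi$. Stein's identity gives the same formula for $\hat\theta^{\rm EB}$, with

$$\tilde U_{\rm EB}(x)=\begin{cases}n(4-n)/\|x\|^2,&\|x\|^2>nt,\\ \|x\|^2/t^2-2n/t,&\|x\|^2<nt.\end{cases}$$

This function jumps by $4/t$ across the sphere $\|x\|^2=nt$, whereas $\tilde U$ is continuous. Completeness proves the first claim.

For (8), fix a closed ball $B$ centered at $\theta_0$ and contained in $\{\|\theta\|>\delta\}$. Let $\pi$ now denote the density (1), and put $\psi=\Delta\pi/\pi$. Split $\pi_c$ into a smooth compactly supported part that equals $\pi$ near $B$, and a remainder. The remainder contributes an exponentially small amount to $\tilde m$ and its derivatives on $B$. Taylor expansion of the smooth part gives

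$$\log\tilde m=\log\pi+\tfrac t2\psi+O(t^2)\quad\text{in }C^2(B).$$

The function (1) satisfies $2\Delta\log\pi+\|\nabla\log\pi\|^2=n(4-n)/\|x\|^2$, which is the matching equation solved in [1]. Hence, uniformly on $B$,

$$\tilde U-\tilde U_{\rm EB}=tW+O(t^2),\qquad W=\Delta\psi+\nabla\log\pi^\top\nabla\psi .$$

For $t\le1$ we have $|\log L(z)|\le C(1/t+\|z\|^2)$. The moment argument of A.1 then bounds $\tilde U$ by a polynomial in $\|x\|$ and $1/t$, and $\tilde U_{\rm EB}$ obeys such a bound as well. The event $x\notin B$ therefore contributes an exponentially small amount, and the limit in (8) equals $\sigma^6W(\theta_0)$.

To compute $W$, write $q=\|x\|^2$, and let primes denote derivatives in $q$. For $c<\infty$ we have $\pi\propto q^{-n/2}(q+c)^2$. For radial functions, $\Delta f=4qf''+2nf'$. It follows that

$$(q+c)\psi=2(4-n)+\frac{2nc}q-\frac{8c}{q+c},\qquad W=\frac{4q}{q+c}\,\big[(q+c)\psi\big]''.$$

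This gives (8). For $c=\infty$ we have $\psi=2n/q$ and $W=4q\psi''=16n/q^2$. ∎

## Appendix B

The first lemma combines two familiar ideas: touching a complex singularity by a noncharacteristic boundary [9], and relating tangent cones to limits of tangent planes [10]. We use the Weierstrass preparation theorem and basic facts on analytic sets as in [11]. A *normal* at a regular point of a hypersurface is the nonzero gradient of a local defining function.

**Lemma B.1.** Let $Z\subset\mathbb C^n$ be a nonempty closed analytic set of pure codimension one, with $Z\cap\mathbb R^n=\emptyset$. For every $\epsilon>0$, some regular point of $Z$ has a normal within distance $2\epsilon$ of a real unit vector.

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. The function

$$\chi(x+\mathrm iy)=\|y\|+\epsilon\sqrt{1+\|x\|^2}$$

attains its minimum over $Z$ at some point $p=x+\mathrm iy$, and $y\ne0$. Therefore

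$$\chi(p+v)=\chi(p)+\operatorname{Im}(\xi^\top v)+O(\|v\|^2),\qquad\xi=\frac y{\|y\|}+\frac{\mathrm i\epsilon x}{\sqrt{1+\|x\|^2}} .$$

The vector $\xi$ is within $\epsilon$ of a real unit vector. It suffices to show that $\xi$ is a limit of normals at regular points.

Let $f$ be a reduced defining function of $Z$ near $p$, and let $f_k$ be its lowest homogeneous Taylor term. As $\lambda\downarrow0$, $\lambda^{-k}f(p+\lambda v)\to f_k(v)$ locally uniformly. By the minimality of $p$, these functions eventually have no zeros on any given compact subset of $\{\operatorname{Im}(\xi^\top v)<0\}$. By Hurwitz's theorem, $f_k$ has no zeros in this half-space. By homogeneity, it has none outside $\{\xi^\top v=0\}$. Thus $f_k$ is a nonzero multiple of $(\xi^\top v)^k$.

Take linear coordinates $(v',v_n)$ centered at $p$, with $v_n=\xi^\top v$. On $Z$ we have $|v_n|^k=O(\|v\|^{k+1})$, so $v_n=o(\|v'\|)$. Near $p$, $Z$ is the zero set of a Weierstrass polynomial in $v_n$. Its discriminant $d(v')$ is not identically zero, because $f$ is reduced.

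Choose a closed ball $B\subset\mathbb C^{n-1}$ on which the lowest Taylor term of $d$ has no zeros. For small $\lambda$, $d$ has no zeros on $\lambda B$. So $Z$ contains a holomorphic graph $v_n=\phi_\lambda(v')$ over $\lambda B$ that consists of regular points, and $\sup|\phi_\lambda|=o(\lambda)$.

Cauchy's estimate gives $\nabla\phi_\lambda=o(1)$ at the center of $\lambda B$. The corresponding normal $\nabla(v_n-\phi_\lambda)$ tends to $\xi$. ∎

The second lemma adapts a standard argument from the oscillation theory of complex differential equations [12].

**Lemma B.2.** Let $w_1$ and $w_2$ be linearly independent positive solutions of $w''=Vw$ on $\mathbb R$. If $m_i=w_i^2$ extend to entire functions of finite order, then $w_1$ and $w_2$ extend to entire functions and $V$ is a polynomial.

*Proof.* The Wronskian of $w_1$ and $w_2$ is a constant $C\ne0$. Hence

$$(m_1m_2'-m_1'm_2)^2=4C^2m_1m_2$$

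on $\mathbb R$, and so on $\mathbb C$.

Consider a point where $m_1$ and $m_2$ vanish to orders $k_1$ and $k_2$, not both zero. The right side vanishes to order $k_1+k_2$. If $k_1=k_2$, the left side vanishes to order at least $2(k_1+k_2)$, which is impossible. If $k_1\ne k_2$, it vanishes to order exactly $2(k_1+k_2-1)$. This forces $\{k_1,k_2\}=\{0,2\}$.

Thus $w_1$ and $w_2$ are entire of finite order and have no common zeros. It follows that $V=w_1''/w_1=w_2''/w_2$ is entire.

The lemma on the logarithmic derivative [12] states that, for an entire $w\not\equiv0$ of finite order, the mean of $\log^+|w''/w|$ over $|z|=r$ is $O(\log r)$. An entire function whose $\log^+$ means are $O(\log r)$ is a polynomial. ∎
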